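# Optimal Approximation Bounds for the Smallest Ridge Sketch

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ridge-regularized problem can be preconditioned using a reweighted subset of its rows whose size is proportional to the *effective dimension*. A particular matrix may need far fewer rows. We ask how few it needs, and how closely an efficient algorithm can approach this number. We characterize the number by a semidefinite program over the ridge leverage scores. If the optimal sketch has condition number $\kappa$ and the algorithm is allowed $K\kappa$, then the best polynomial-time approximation ratio is $\Theta\big(K(K+\kappa)/(K-1)^2\big)$, unless P = NP. Without the ridge we determine the ratio exactly: it is NP-hard to improve the twice-Ramanujan bound of Batson, Spielman and Srivastava by any constant factor, even when the rows contain an orthonormal basis.

## 1 Introduction

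Row sampling is a standard way to precondition a regularized learning problem. One keeps a few reweighted rows of the data matrix, inverts their regularized covariance, and runs a first-order method in the resulting geometry. The cost of the preconditioner is determined by the number of rows kept.

Agarwal and Gonen [AG18] develop this approach for exp-concave minimization. Their sketches have size $\tilde O(d_\lambda)$, where $d_\lambda$ is the effective dimension, and they state lower bounds on the number of rows under polynomial and exponential eigendecay. They also observe that the ridge inside the preconditioner need not equal the ridge of the objective, and they tune it to the instance.

All of these guarantees measure the size of a sketch through the spectrum. We consider what happens when the choice of rows is also optimized for the instance. This raises two questions:

1. **The smallest sketch of a given matrix:** Which quantity governs the number of rows that a particular matrix needs?
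2. **Competing with the smallest sketch:** If a small sketch exists, how small a sketch can be found in polynomial time?

We answer both. The first answer is a reweighted version of the effective dimension. The second is tight up to an absolute constant for all values of the parameters, and exact in two basic cases.

### 1.1 Problem setting

Let $A\in\mathbb R^{n\times d}$ have rows $a_1,\dots,a_n$, and let $\lambda\ge0$. For $w\in\mathbb R^n_{\ge0}$, write
$$T=A^\top A+\lambda I,\qquad C_w=\sum_i w_ia_ia_i^\top,\qquad |w|=\#\{i:w_i>0\}.$$
If $\lambda=0$ we restrict to the row space of $A$, so $T$ is always invertible. The ridge leverage scores are $\tau_i=a_i^\top T^{-1}a_i$. They sum to $d_\lambda(A^\top A)$, where $d_\lambda(C)=\operatorname{tr}C(C+\lambda I)^{-1}$ and $d_0(C)=\operatorname{rank}C$.

**Definition 1.** A pair $w\ge0$, $\mu\ge0$ is a *$(\lambda,\kappa)$-sketch* of $A$ if
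$$T\preceq C_w+\mu\lambda I\preceq\kappa T.$$
Its size is $|w|$. We denote the smallest size by $s_{\lambda,\kappa}(A)$.

Thus a sketch is a preconditioner with relative condition number $\kappa$ and a freely chosen inner ridge $\mu\lambda$. After rescaling, a $(\lambda,\epsilon)$-spectral approximation in the sense of [AG18] is a sketch with $\kappa=\frac{1+\epsilon}{1-\epsilon}$. For $\lambda=0$, a sketch is an ordinary spectral sparsifier.

**Example 2.** The spectrum does not determine $s_{\lambda,\kappa}$. Let $\lambda=1$ and $\theta\ge4\kappa$. Let $A_1=\operatorname{diag}(\sqrt\theta,I_m)$, and let $A_2$ have the $2m$ rows $(\sqrt{\theta/(2m)},\pm e_i/\sqrt2)$. The two matrices have the same covariance, and $d_\lambda>m/2$.

The first row of $A_1$, with $\mu=2$, gives a $(\lambda,1)$-sketch of size one. In a $(\lambda,\kappa)$-sketch of $A_2$, the last $m$ coordinates force $\mu\le2\kappa$ and $w_i\le4\kappa$. The first coordinate then forces $|w|\ge m/(4\kappa)$.

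Fix constants $\kappa,K\ge1$. An algorithm has *ratio $r$ at $(\kappa,K)$* if, on every rational input $(A,\lambda)$, it returns a $(\lambda,K\kappa)$-sketch of size at most $\lceil r\cdot s_{\lambda,\kappa}(A)\rceil$.

**Notation:** For $K>1$, put
$$t(K)=\left(\frac{\sqrt K+1}{\sqrt K-1}\right)^2,\qquad \rho(\kappa,K)=\frac{K(K+\kappa)}{(K-1)^2}.$$
In particular, $t\big(\frac{1+\epsilon}{1-\epsilon}\big)\sim4/\epsilon^2$ as $\epsilon\to0$. We write $\lambda_i(M)$ for the $i$-th largest eigenvalue of $M$.

### 1.2 Main Results

#### 1.2.1 Algorithmic results

Define the *reweighted effective dimension* by the semidefinite program
$$d^\star_{\lambda,\kappa}(A)=\min\Big\{\sum_iw_i\tau_i:\ (w,\mu)\text{ is a }(\lambda,\kappa)\text{-sketch of }A\Big\}.\tag{1}$$
Setting $\mu$ and all weights to one shows that $d^\star_{\lambda,\kappa}\le d_\lambda$. Unlike $d_\lambda$, this quantity gives both upper and lower bounds for every matrix.

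**Theorem 3.** For all $A$, $\lambda\ge0$, $\kappa\ge1$ and $K>1$,
$$s_{\lambda,\kappa}(A)\ge d^\star_{\lambda,\kappa}(A)/\kappa,\qquad s_{\lambda,K\kappa}(A)\le\big\lceil t(K)\,d^\star_{\lambda,\kappa}(A)\big\rceil.$$

Part of the slack $K$ can instead be spent on increasing the inner ridge. This improves the dependence on $\kappa$.

**Theorem 4.** Let $\kappa\ge1$ and $1\le L<K$. Every ratio greater than
$$t(K/L)\cdot\min\{\kappa,\,1+\kappa/L\}$$
is attained at $(\kappa,K)$ in deterministic polynomial time. For a suitable $L$, this expression is at most $64\rho(\kappa,K)$.

#### 1.2.2 Hardness results

For $\lambda=0$, the algorithm of Batson, Spielman and Srivastava [BSS12] finds a $(0,\kappa)$-sketch of size $\lceil t(\kappa)\operatorname{rank}A\rceil$. It makes no attempt to exploit the existence of a smaller sketch. Our main result is that no efficient algorithm can guarantee a better constant.

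**Theorem 5.** For every $\kappa>1$ and $\eta>0$, it is NP-hard to distinguish the following two cases, given $A\in\mathbb Q^{n\times d}$ with unit rows and with $A^\top A$ a multiple of the identity:

- Some $d$ rows of $A$ form an orthonormal basis. In particular, $s_{0,1}(A)=d$.
- $s_{0,\kappa}(A)\ge(t(\kappa)-\eta)\,d$.

With a positive ridge the problem is harder, and Theorem 4 is optimal up to a constant in both parameters.

**Theorem 6.** Let $\kappa>1$ and $K>1$. On inputs with $\lambda>0$, it is NP-hard to attain at $(\kappa,K)$ any ratio smaller than
$$\max\left\{t(K^2),\ \frac{(\kappa-1)K}{128(K-1)^2}\right\}\ \ge\ \frac{\rho(\kappa,K)}{129}.$$

**Implications for preconditioning.** Assuming P $\ne$ NP, the infimum of the polynomial-time ratios is as follows.

| Inputs | Parameters | Optimal ratio |
|---|---|---|
| $\lambda=0$ | $K\kappa>1$ | exactly $t(K\kappa)$ |
| $\lambda>0$ | $\kappa=1,\ K>1$ | exactly $t(K)$ (Remark 12) |
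| $\lambda>0$ | $\kappa>1,\ K>1$ | between $\rho/129$ and $64\rho$ |
| $\lambda>0$ | $K=1$ | no constant ratio |

The last row follows by letting $K\downarrow1$ in the two rows above it. The third row shows that a ratio independent of $\kappa$ requires $K=\Omega(\kappa)$, and that this slack suffices. So an efficient algorithm that matches the size of the best preconditioner up to a constant must, in general, square its condition number. We do not determine the exact constant in this row.

## 2 Related work

### 2.1 Bounds on the sketch size

Ridge leverage score sampling gives sketches of size $\tilde O(d_\lambda)$ [AM15, CMM17]. Methods that estimate or adapt to $d_\lambda$ appear in [ACW17, AG18, LP20], and worst-case kernel query lower bounds in terms of $d_\lambda$ appear in [FWY19]. The barrier method of [BSS12] removes the logarithmic factor, and extends to trace-type parameters [KMST10, CNW16, CDKU26]. By Example 2, a size guarantee of order $d_\lambda$ gives no bounded approximation ratio.

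The closest precedent for our algorithm is due to Kolla, Makarychev, Saberi and Teng [KMST10]. They round a semidefinite program by sparsification in order to increase the algebraic connectivity of a graph. Basu, Kothari, Liu and Meka [BKLM25] study a different instance-dependent parameter for sparsifying sums of positive semidefinite matrices.

### 2.2 Lower bounds and hardness

Alon–Boppana type theorems show that some graphs have no small sparsifier [BSS12, ST18, CST22]. These existential results do not address inputs that do have one.

The closest hardness result we know is due to Spielman and Zhang [SZ22]. They show that it is NP-hard to distinguish zero Weaver discrepancy from discrepancy within a constant factor of the worst case. Their problem assigns signs to all the vectors. Theorem 5 allows arbitrary nonnegative weights and identifies the exact constant. It concerns general matrices, and we make no claim about graph Laplacians.

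Our reduction is modeled on Feige's thresholds for set cover and maximum coverage [Fei98], where inconsistent choices behave like random sets. Here they behave like random vectors, and $t(\kappa)$ comes from the edges of the Marchenko–Pastur law. We adapt the leave-one-column-out proof of that law (see [BZ08]), replacing independence by the high-girth construction of Margulis [Mar82]. Theorem 6 also uses cancellation between consistent labels, as in [ABSS97]. Related hardness results for sparse regression are in [FKT15].

## 3 Preliminaries

### 3.1 Sketching via the barrier method

We need the barrier bound with the effective dimension in place of the rank. We claim no novelty for it (compare [BSS12, CNW16, CDKU26]). A proof with the required constant is in Appendix B.

**Lemma 7.** For $\lambda'\ge0$ and $K>1$, every matrix $B$ has a $(\lambda',K)$-sketch of size at most $\lceil t(K)\,d_{\lambda'}(B^\top B)\rceil$, which is found by a greedy algorithm.

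### 3.2 Label cover

Given a 5-regular graph and an integer $\ell$, form the following bipartite constraint system.

- The left vertices $u\in\mathcal U$ are $\ell$-tuples of edges, and the right vertices $v\in\mathcal V$ are $\ell$-tuples of vertices. We write $u\sim v$ if $v_i$ is an endpoint of $u_i$ for all $i$. The left degree is $\Delta=2^\ell$ and the right degree is $k=5^\ell$.
- A left label $\alpha\in\Sigma$ assigns, in each coordinate, two distinct colors from $\{1,2,3\}$ to the endpoints. A right label is an element of $\Gamma=\{1,2,3\}^\ell$.
- Restriction gives a $2^\ell$-to-one map $\pi_{uv}:\Sigma\to\Gamma$. The constraint $uv$ is satisfied by labels $\alpha,\beta$ if $\pi_{uv}(\alpha)=\beta$.

**Theorem 8 ([FHKS02, Raz98]).** There is $c_0>0$ such that, for every fixed $\ell$, it is NP-hard to distinguish the YES case, in which some labeling satisfies all constraints, from the NO case, in which every labeling satisfies at most an $e^{-c_0\ell}$ fraction.

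For a fractional labeling $\omega:\mathcal U\times\Sigma\to[0,1]$, put
$$\omega(u)=\sum_\alpha\omega(u,\alpha),\qquad \omega_v(\beta)=\frac1k\sum_{u\sim v}\ \sum_{\alpha:\,\pi_{uv}(\alpha)=\beta}\omega(u,\alpha).$$

**Lemma 9.** For every $\delta>0$ and all sufficiently large $\ell$, the following holds in the NO case. If $\mathbb E_u\,\omega(u)\le2$, then $\mathbb E_v\max_\beta\omega_v(\beta)\le\delta$.

The proof is in Appendix B. As in [Hås01], it uses the fact that large sets of labels rarely collapse under projection.

## 4 Nearly Smallest Sketches using Reweighted Leverage Scores

**Proof (of Theorem 3).** In any $(\lambda,\kappa)$-sketch we have $w_ia_ia_i^\top\preceq\kappa T$, that is, $w_i\tau_i\le\kappa$. Hence
$$\sum_iw_i\tau_i\le\kappa|w|,\tag{2}$$
which proves the first inequality. Since $C_w+\mu\lambda I\succeq T$, we also have
$$d_{\mu\lambda}(C_w)\le\operatorname{tr}(C_wT^{-1})=\sum_iw_i\tau_i.\tag{3}$$
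Take a minimizer of (1), and apply Lemma 7 to the rows $\sqrt{w_i}\,a_i$ with ridge $\mu\lambda$. The two condition numbers multiply, which gives the second inequality. ∎

> **Algorithm 1: Reweight, increase the ridge, and sparsify**
>
> **Input:** $A,\lambda$. **Parameters:** $\kappa,K,L$.
>
> For $s=0,\dots,n$:
> 1. Solve (1), adding the constraint $\mu\lambda\ge\lambda_{s+1}(T)$ if $s<d$. If the program is infeasible, skip this $s$.
> 2. Apply Lemma 7 to the rows $\sqrt{w_i}\,a_i$, with ridge $\lambda'=L\mu\lambda$ and condition number $K/L$.
>
> Return the smallest sketch found.

**Proof (of Theorem 4).** Since $T\preceq C_w+\lambda'I\preceq L\kappa T$, every sketch found is a $(\lambda,K\kappa)$-sketch.

Consider the round $s=s_{\lambda,\kappa}(A)$. An optimal sketch has rank at most $s$, so it satisfies the added constraint by the min-max principle. By (2), the solution found in this round has $\operatorname{tr}(C_wT^{-1})\le\kappa s$. By (3), $d_{\lambda'}(C_w)\le\kappa s$.

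If $s\ge d$, then $d_{\lambda'}(C_w)\le s$. Otherwise, let $\Pi$ project onto the bottom $d-s$ eigenvectors of $T$. The added constraint gives $\Pi\preceq\mu\lambda T^{-1}$. By Ky Fan's principle,
$$d_{\lambda'}(C_w)\le s+\frac{\sum_{i>s}\lambda_i(C_w)}{\lambda'}\le s+\frac{\operatorname{tr}(\Pi C_w)}{L\mu\lambda}\le s+\frac{\kappa s}{L}.$$
Lemma 7 now gives the claimed size.

For $K\le4$, take $L=1$. Then $\kappa t(K)\le16\kappa K^2/(K-1)^2\le64\rho$. For $K>4$, take $L=K/4$. Then the ratio is at most $9(1+4\kappa/K)\le36\rho$. ∎

**Remark 10.** Finite precision costs an arbitrarily small factor, which is why Theorem 4 has a strict inequality. Discard zero rows, fix $w=0$ if $s=0$, and fix $\mu=0$ if $\lambda=0$. Relax $\kappa$ and the objective bound $\kappa s$ by a factor $1+\varepsilon$. In the relevant round, the feasible set is then bounded and contains a ball whose radius has polynomial bit length, so the ellipsoid method applies. Increasing the number of barrier steps by a factor $1+\varepsilon$ leaves an interval of constant relative width for each weight, so the weights can be rounded.

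## 5 A Sharp Threshold using High Girth

We first give a condition under which a matrix cannot beat the bound of [BSS12]. We then construct instances in which every sketch satisfies this condition in the NO case.

### 5.1 Layered matrices

Suppose the rows of $X\in\mathbb R^{s\times d}$ are partitioned into *layers*. Let $c_j$ be the $j$-th column, and let $c_{j,g}$ be its part in layer $g$, extended by zeros. The *incidence graph* is the bipartite graph joining layer $g$ to column $j$ whenever $c_{j,g}\ne0$.

**Lemma 11.** For every $\kappa>1$ and $\eta>0$ there are $\xi>0$ and $\ell_0\ge2$ with the following property. Suppose that $I\preceq X^\top X\preceq\kappa I$, that the incidence graph has girth greater than $\ell_0$, and that
$$\sum_{j,g}\|c_{j,g}\|^4\le\xi^2d.$$
Then $s\ge(t(\kappa)-\eta)d$.

**Proof.** Fix $0<a<1$ and $b>\kappa$ with $t(b/a)\ge t(\kappa)-\eta/2$. Constants in $O(\cdot)$ depend only on $a,b,\kappa$. Put
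$$N_j=\sum_gc_{j,g}c_{j,g}^\top.$$
Then $\operatorname{tr}N_j=\|c_j\|^2\le\kappa$. Also $\|N_j\|=\max_g\|c_{j,g}\|^2$, so Cauchy–Schwarz gives $\sum_j\|N_j\|\le\xi d$. The matrix $\sum_jN_j$ is the block-diagonal part of $XX^\top$ with respect to the layers, so its norm is at most $\kappa$.

*Step 1: exact identities.* For $z\in\{a,b\}$, define
$$m_j(z)=\big[(zI-X^\top X)^{-1}\big]_{jj},$$
$$R(z)=z(zI-XX^\top)^{-1},\qquad R_j(z)=z(zI-XX^\top+c_jc_j^\top)^{-1}.$$
By interlacing, the spectra of $XX^\top$ and of $XX^\top-c_jc_j^\top$ lie in $\{0\}\cup[1,\kappa]$. So these quantities are all $O(1)$ in norm. Moreover, $m_j(a)<0<m_j(b)$ and $R(b)\succ0$.

Suppressing $z$, the Schur complement and Sherman–Morrison formulas give
$$1/m_j=z-c_j^\top R_jc_j,\qquad R=R_j+m_jR_jc_jc_j^\top R_j.\tag{4}$$
Hence $c_j^\top R=zm_jc_j^\top R_j$. Substituting into $R=I+XX^\top R/z$ yields
$$R=I+\sum_jm_jc_jc_j^\top R_j.\tag{5}$$

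*Step 2: using the girth.* We claim that, for a suitable $\ell_0$ and every block-diagonal $Z$,
$$c_j^\top R_jZc_j=\operatorname{tr}(RZN_j)+O\big((\xi+\|N_j\|)\|Z\|\big).\tag{6}$$
Choose a polynomial $p$ within $\xi$ of $x\mapsto z/(z-x)$ on $\{0\}\cup[1,\kappa]$. Take $\ell_0\ge2\deg p+2$ for both values of $z$, and let $\tilde R_j=p(XX^\top-c_jc_j^\top)$.

If the $(g,g')$ block of $\tilde R_jZ$ is nonzero, then a path of length at most $2\deg p$ joins $g$ to $g'$ and avoids column $j$. For distinct neighbors $g,g'$ of $j$, this would create a cycle of length at most $\ell_0$. Hence all cross terms vanish, and
$$c_j^\top\tilde R_jZc_j=\operatorname{tr}(\tilde R_jZN_j).$$
Replacing $\tilde R_j$ by $R_j$ changes each side by at most $\kappa\xi\|Z\|$. Finally, by (4),
$$\operatorname{tr}\big((R-R_j)ZN_j\big)=m_j\,c_j^\top R_jZN_jR_jc_j=O(\|N_j\|\|Z\|).$$
This proves (6).

Write $\approx$ for equality up to $O(\xi d)$, and put $M(z)=I-\sum_jm_j(z)N_j$. By (5) and (6), every block-diagonal $Z$ of norm $O(1)$ satisfies
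$$\operatorname{tr}\big(R(z)ZM(z)\big)\approx\operatorname{tr}Z.\tag{7}$$
By (4) and (6) with $Z=I$,
$$\operatorname{tr}\big(R(z)N_j\big)=z-1/m_j(z)+O(\xi+\|N_j\|).\tag{8}$$

*Step 3: comparing the two ends of the spectrum.* Let $P=M(a)$ and $Q=M(b)$. Both are symmetric, block diagonal and of norm $O(1)$, and $P\succeq I$. Put $x_j=m_j(b)>0$ and $y_j=-m_j(a)>0$, so that
$$P-Q=\sum_j(x_j+y_j)N_j.$$
From (7) with $Z=I$ and from (8),
$$\operatorname{tr}(R(b)Q)\approx s,\qquad \operatorname{tr}(R(b)P)\approx s+\sum_j(x_j+y_j)\Big(b-\frac1{x_j}\Big).$$
Applying (7) with $Z=QP^{-1}$, first at $b$ and then at $a$, gives
$$\operatorname{tr}(R(b)QP^{-1}Q)\approx\operatorname{tr}(QP^{-1})\approx\operatorname{tr}(R(a)Q).$$
Since $\operatorname{tr}(R(a)P)\approx s$, equation (8) gives
$$\operatorname{tr}(R(a)Q)\approx s-\sum_j(x_j+y_j)\Big(a+\frac1{y_j}\Big).$$
Both $R(b)$ and $P$ are positive definite. Therefore
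$$\begin{aligned}
0&\le\operatorname{tr}\Big[R(b)\,(\sqrt aP-\sqrt bQ)\,P^{-1}\,(\sqrt aP-\sqrt bQ)\Big]\\
&=a\operatorname{tr}(R(b)P)-2\sqrt{ab}\operatorname{tr}(R(b)Q)+b\operatorname{tr}(R(b)QP^{-1}Q)\\
&\approx(\sqrt b-\sqrt a)^2s-\sum_j(x_j+y_j)\Big(\frac a{x_j}+\frac b{y_j}\Big).
\end{aligned}$$
By Cauchy–Schwarz, each term of the last sum is at least $(\sqrt a+\sqrt b)^2$. So $s\ge t(b/a)\,d-O(\xi d)$, and it suffices to take $\xi$ small. ∎

### 5.2 The reduction

**Proof (of Theorem 5).** Take $\xi$ and $\ell_0$ from Lemma 11 with $\eta/2$ in place of $\eta$. Choose an even $\ell$ so large that Lemma 9 holds with $\delta=\xi^2/(18\kappa^2)$, and that $t(\kappa)/k\le\eta/2$. Start from an instance of Theorem 8.

*Two orthogonal matrices.* Let $H$ be the $\Delta\times\Delta$ normalized Hadamard matrix. Its entries $\pm\Delta^{-1/2}$ are rational because $\ell$ is even. Let $F$ be a rational orthogonal $k\times k$ matrix with
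$$F_{i,1}^2\ge\frac1{2k},\qquad F_{i,j}^2\le\frac3k\qquad\text{for all }i,j.$$
To see that $F$ exists, note that the Hartley matrix $k^{-1/2}(\cos+\sin)\big(2\pi(i-1)(j-1)/k\big)$ satisfies these inequalities strictly, and that rational orthogonal matrices are dense in the orthogonal group. Both $H$ and $F$ have constant size.

Order the neighbors of every vertex. At a left vertex we index the columns of $H$ by its neighbors. At a right vertex we index the rows of $F$ by its neighbors.

*A group without short relations.* We need a finite group $\mathbb G$ with elements $\gamma_{v,j,\beta}$, for $v\in\mathcal V$, $2\le j\le k$ and $\beta\in\Gamma$, such that no nonempty reduced word of length at most $\ell_0$ in them is the identity.

Let $m$ be the number of these elements, and let $E=\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$. By Sanov's theorem, $E$ and $E^\top$ freely generate a free group. Hence so do the conjugates $E^iE^\top E^{-i}$ for $1\le i\le m$. These matrices and their inverses have entries of magnitude at most $8m^2$. So a word of length at most $\ell_0$ has entries of magnitude at most $(16m^2)^{\ell_0}$.

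We therefore take their images in $\mathbb G=SL_2(\mathbb Z/q)$, where $q=(16m^2)^{\ell_0}+2$. This group has polynomial size. We also set $\gamma_{v,1,\beta}=1$ for all $v$ and $\beta$.

*The matrix.* Columns are indexed by $(v,j,g)\in\mathcal V\times[k]\times\mathbb G$, so $d=|\mathcal V|k|\mathbb G|$. For $u\sim v$, put
$$z_{v,\beta,u,g}=\sum_{j=1}^kF_{u,j}\,e_{(v,\,j,\,g\gamma_{v,j,\beta})}.$$
For fixed $(v,\beta)$, as $u$ and $g$ vary, these vectors form an orthonormal basis of the coordinates belonging to $v$. The rows of $A$ are the unit vectors
$$a_{u,\alpha,h,g}=\sum_{v\sim u}H_{h,v}\,z_{v,\pi_{uv}(\alpha),u,g},\qquad(u,\alpha,h,g)\in\mathcal U\times\Sigma\times[\Delta]\times\mathbb G.$$
Since $H$ is orthogonal,
$$\sum_ha_{u,\alpha,h,g}a_{u,\alpha,h,g}^\top=\sum_{v\sim u}z_{v,\pi_{uv}(\alpha),u,g}\,z_{v,\pi_{uv}(\alpha),u,g}^\top.\tag{9}$$
Summing over $u,\alpha,g$ gives $A^\top A=2^\ell|\Gamma|\,I=6^\ell I$.

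*Completeness.* Given a satisfying labeling, keep the rows in which $\alpha$ is the label of $u$. There are $|\mathcal U|\Delta|\mathbb G|=d$ of them. At each $v$, all neighbors project to the same $\beta$. By (9), the outer products of the kept rows sum to $I$, so these rows form an orthonormal basis.

*Soundness.* In the NO case, take any $(0,\kappa)$-sketch and rescale it so that $I\preceq C_w\preceq\kappa I$. Every weight is then at most $\kappa$.

Let $X$ consist of the nonzero rows $\sqrt{w_i}\,a_i$, with the columns $(v,1,g)$ deleted. It has $d'=(1-1/k)d$ columns and satisfies $I\preceq X^\top X\preceq\kappa I$. Partition its rows into layers according to $g$. We verify the other two hypotheses of Lemma 11.

Layer $g$ meets only the columns $(v,j,g\gamma_{v,j,\beta})$. Following an edge of the incidence graph multiplies the group coordinate by a generator or its inverse. A cycle therefore gives a reduced word of the same length that equals the identity. So the girth exceeds $\ell_0$.

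Next fix a layer $g$, and define
$$\omega(u,\alpha)=\frac1{\kappa\Delta}\sum_hw_{u,\alpha,h,g}\in[0,1].$$
The diagonal entry of $C_w$ at the deleted column $(v,1,g)$ equals $\kappa\sum_{u\sim v}F_{u,1}^2\,\omega(u)$, and it is at most $\kappa$. Hence, for every $v$,
$$\sum_\beta\omega_v(\beta)=\frac1k\sum_{u\sim v}\omega(u)\le2.$$
In particular $\mathbb E_u\,\omega(u)\le2$, and Lemma 9 gives
$$\mathbb E_v\sum_\beta\omega_v(\beta)^2\le2\,\mathbb E_v\max_\beta\omega_v(\beta)\le2\delta.$$
For $j\ge2$ the elements $\gamma_{v,j,\beta}$ are distinct. So the part of column $(v,j,g\gamma_{v,j,\beta})$ in layer $g$ has squared norm
$$\kappa\sum_{u\sim v}F_{u,j}^2\sum_{\alpha:\,\pi_{uv}(\alpha)=\beta}\omega(u,\alpha)\le3\kappa\,\omega_v(\beta).$$
Squaring and summing over $v,j,\beta$ and all layers gives at most $18\kappa^2\delta d'=\xi^2d'$. Lemma 11 now yields
$$|w|\ge(t(\kappa)-\eta/2)(1-1/k)\,d\ge(t(\kappa)-\eta)\,d.\qquad∎$$

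**Remark 12.** The same gap holds with a positive ridge. Append a zero column to $A$. In the YES case, the basis and $\mu=1$ give a $(\lambda,1)$-sketch. In any $(\lambda,\kappa)$-sketch, the zero column forces $\mu\le\kappa$. On the original coordinates, $C_w$ therefore has condition number at most $\kappa(6^\ell+\lambda)/(6^\ell-\kappa\lambda)$. It remains to apply Theorem 5 with a slightly larger $\kappa$ and to take $\lambda$ small.

## A Lower Bound on the Ratio with a Positive Ridge

We first show that a positive ridge can simulate a fixed matrix that is available at no cost. For vectors $x_i$, write $Y_w=\sum_iw_ix_ix_i^\top$.

**Lemma 13.** Fix $\kappa'\ge1$ and $\varepsilon\in(0,1)$. Given rational vectors $x_i$, a rational diagonal $R\succeq0$ with $\|R\|\ge1$, and an integer $S$ in unary, one can construct in polynomial time a matrix $A$ and $\lambda>0$ such that:

1. If $I\preceq Y_w+R\preceq\kappa_0I$, then $s_{\lambda,\kappa_0+\varepsilon}(A)\le|w|$.
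2. If $s_{\lambda,\kappa'}(A)\le S$, then there are $w\ge0$ and $\nu\ge0$ with $|w|\le s_{\lambda,\kappa'}(A)$ and $I\preceq Y_w+\nu R\preceq\frac{\kappa'}{1-\varepsilon}I$.

**Proof.** Choose a positive rational diagonal $E$ with $R\preceq E^2\preceq R+\frac{\varepsilon}{2\kappa'}I$, and put $T_0=E^{-2}$. Choose a rational $\sigma$ such that
$$0<\lambda:=1-2\sigma^2\le\tfrac12\min\{1,\lambda_{\min}(T_0)\}.$$
For a small rational $\delta>0$, the matrix
$$T_0-\lambda I-\delta^2\sum_iE^{-1}x_ix_i^\top E^{-1}$$
is positive semidefinite. Write it as $\sum_lf_lf_l^\top$ with rational $f_l$. This can be done by an $LDL^\top$ factorization, since binary expansion writes each rational pivot as a sum of polynomially many rational squares.

Take an integer $N$ with $N^2\ge2S\kappa'/\varepsilon$. The rows of $A$ are the vectors $(\delta E^{-1}x_i,0)$, together with the padding rows
$$\big(f_l/(2N),\ \pm\sigma e_{l,i}\big),\qquad1\le i\le2N^2.$$
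Then $A^\top A+\lambda I=T_0\oplus I$. For the first claim, use the weights $w_i/\delta^2$, no padding rows, and $\mu\lambda=1$.

For the second claim, consider a smallest $(\lambda,\kappa')$-sketch. Each padding row has weight at most $\kappa'/\sigma^2\le4\kappa'$. Since $f_lf_l^\top\preceq T_0$, the padding rows together contribute at most $(S\kappa'/N^2)T_0\preceq\frac\varepsilon2T_0$ to the first block. Drop them and conjugate that block by $E$. With $\nu=\mu\lambda$ and rescaled weights $w$, we get
$$(1-\varepsilon/2)I\preceq Y_w+\nu E^2\preceq\kappa'I.$$
As $\|E^2\|\ge1$, we have $\nu\le\kappa'$. Replacing $E^2$ by $R$ therefore loses at most another $\varepsilon/2$ on the left. Dividing by $1-\varepsilon$ finishes the proof. ∎

**Proof (of Theorem 6).** Choose a rational unit vector $\varphi=(c,\sqrt{1-c^2})$ such that $\kappa_0=\frac{1+c}{1-c}$ lies in $(1,\kappa)$. Take a small $\varepsilon\le\kappa-\kappa_0$, and put
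$$K_1=\frac{K\kappa}{(1-\varepsilon)\kappa_0}.$$
We can make $(\kappa_0,K_1)$ arbitrarily close to $(\kappa,K)$. By Lemma 13 with $\kappa'=K\kappa$, it suffices to prove an NP-hard gap between the smallest sizes of solutions to
$$\text{YES: }\ I\preceq Y_w+R\preceq\kappa_0I,\qquad\qquad\text{NO: }\ I\preceq Y_w+\nu R\preceq K_1\kappa_0I.$$

Both of our constructions use the $2\times2$ matrix
$$J(y,\nu)=\frac{y\varphi\varphi^\top+\nu e_1e_1^\top}{1-c}.$$
The Gram matrix of $\sqrt y\,\varphi$ and $\sqrt\nu\,e_1$, tested on $(1,1)/\sqrt2$, gives the first inequality below. The identities $\det J=\kappa_0y\nu$ and $J_{22}=(1+c)y$ then give the second:
$$\lambda_{\max}(J)\ge\kappa_0\sqrt{y\nu},\qquad\lambda_{\min}(J)\le\min\{\sqrt{y\nu},\,2y\}.\tag{10}$$
The eigenvalues of $J(1,1)$ are $1$ and $\kappa_0$.

**The first term.** Take the rows $a_i$ from Theorem 5 with condition number $K_1^2$. Set $x_i=\varphi\otimes a_i$ and $R=J(0,1)\otimes I_d$. Then $Y_w+\nu R$ is orthogonally similar to the direct sum of the matrices $J(y,\nu)$, where $y$ ranges over the eigenvalues of $(1-c)C_w$.

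In the YES case, the orthonormal basis gives a solution of size $d$. In the NO case, (10) forces $1\le y\nu\le K_1^2$ for every eigenvalue $y$. So $C_w$ has condition number at most $K_1^2$, and $|w|\ge(t(K_1^2)-\eta)d$.

**The second term.** Take an instance of Theorem 8. Replace each left vertex by $\Delta$ copies and each right vertex by $k$ copies, joining all copies of adjacent vertices. The result is regular of degree $D=\Delta k$. Its value is unchanged, because choosing a random copy of each vertex recovers a labeling of the same expected value. Let $s$ be its total number of vertices.

For every edge $f$, introduce coordinates $(f,\beta)$ for $\beta\in\Gamma$ and one coordinate $(f,*)$. To each vertex–label pair $i$ associate a vector $z_i$ by
$$z_{u,\alpha}=\sum_{f\ni u}\big(e_{f,\pi_f(\alpha)}+e_{f,*}\big),\qquad z_{v,\beta}=-\sum_{f\ni v}\big(e_{f,\beta}+e_{f,*}\big).$$
Choose a rational $\theta$ with
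$$\frac{(\kappa_0-1)s}{8}\le\frac{\theta^2D}{1-c}\le\frac{(\kappa_0-1)s}{4}.$$
Set $x_i=(\varphi,\theta z_i,0)$ and $R=J(0,1)\oplus I\oplus(\kappa_0)$. We write weights as $w_i=y_i/(1-c)$.

*Completeness.* Put $y_i=1/s$ on the $s$ pairs of a satisfying labeling. Their vectors $z_i$ sum to zero, so $Y_w+R$ is block diagonal, with first block $J(1,1)$. The Gram matrix of these $z_i$ is twice the graph Laplacian, whose norm is at most $2D$. So the second block lies between $I$ and $\kappa_0I$.

*Soundness.* Suppose that a solution has $|w|\le rs$, where
$$r=\frac{(\kappa_0-1)K_1}{128(K_1-1)^2}.$$
Let $y=\sum_iy_i$. The last coordinate gives $\nu\le K_1$. The first block and (10) give $y\nu\le K_1^2$. For any vertex $u$, on either side, testing on $D^{-1/2}\sum_{f\ni u}e_{f,*}$ shows that the $y_i$ at $u$ sum to at most $C/s$, where $C=8K_1\kappa_0/(\kappa_0-1)$.

Call a coordinate $(f,\beta)$ *matched* if selected labels on both sides use it. Call an edge matched if it has a matched coordinate. Let $\chi_i$ be the fraction of the $D$ unstarred coordinates of $z_i$ that are matched, and let $\chi=\sum_iy_i\chi_i$. By the preceding bound, $\chi$ is at most $C$ times the fraction of matched edges.

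For any $\Theta\ge1$, the vertices with more than $\Theta$ selected labels touch at most a $2r/\Theta$ fraction of the edges. Choosing a random selected label at each vertex satisfies every other matched edge with probability at least $\Theta^{-2}$. Hence
$$\chi\le C\big(2r/\Theta+\Theta^2e^{-c_0\ell}\big).\tag{11}$$
This is arbitrarily small if we choose first $\Theta$ and then $\ell$ large.

Define a vector $q$ as follows. It is $1$ on unstarred coordinates used only by selected left labels, $-1$ on those used only by selected right labels, and $0$ elsewhere. Then $\|q\|^2\le|w|D$, and $z_i^\top q=D(1-\chi_i)$ for every selected $i$.

For $p\in\mathbb R^2$ and $\zeta\in[0,1]$, test $Y_w+\nu R-I\succeq0$ on the vector $\big(p,\,-\zeta\langle\varphi,p\rangle q/(\theta D),\,0\big)$. This gives
$$\langle\varphi,p\rangle^2\left[\sum_iw_i(1-\zeta+\zeta\chi_i)^2+\frac{(\nu-1)\zeta^2\|q\|^2}{\theta^2D^2}\right]+\frac{\nu p_1^2}{1-c}\ge\|p\|^2.$$
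We have $(1-\zeta+\zeta\chi_i)^2\le1-\zeta+\chi_i$. By the choice of $\theta$ and $r$, the bracket is therefore at most $y'/(1-c)$, where
$$y'=(1-\zeta)y+\chi+\frac{K_1\zeta^2}{16(K_1-1)}.$$
Thus $J(y',\nu)\succeq I$, and (10) gives $y'\nu\ge1$ and $y'\ge1/2$.

If $K_1^2>2$, take $\zeta=1$. Then $1/2\le\chi+1/4$. If $K_1^2\le2$, take $\zeta=2(1-K_1^{-2})$. Then
$$1\le y'\nu\le(2-K_1^2)+K_1\chi+(K_1^2-1)\frac{K_1+1}{4K_1^2}\le1-\frac{K_1^2-1}{2}+K_1\chi.$$
In both cases $\chi$ is at least a positive constant independent of $\ell$, contradicting (11). Hence $|w|>rs$.

Letting $(\kappa_0,K_1)\to(\kappa,K)$ proves hardness for every ratio below either term. Finally,
$$\rho(\kappa,K)\le\frac{(K+1)^2}{(K-1)^2}+\frac{(\kappa-1)K}{(K-1)^2}=t(K^2)+\frac{(\kappa-1)K}{(K-1)^2},$$
so the larger of the two terms is at least $\rho(\kappa,K)/129$. ∎

## B Additional proofs

**Proof (of Lemma 7).** Let $C=B^\top B$, which we may assume is nonzero, and work on its range. For the rows $b_i$ of $B$, put $v_i=C^{-1/2}b_i$, so that $\sum_iv_iv_i^\top=I$.

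We first recall the step of [BSS12]. Suppose $B_+,B_-\succ0$ and $\delta_\pm>0$ satisfy
$$1/\delta_++\operatorname{tr}B_+^{-1}\le1/\delta_--\operatorname{tr}B_-^{-1}.\tag{12}$$
We claim that, for some $i$ and $c>0$, the updates
$$B_+\leftarrow B_++\delta_+I-cv_iv_i^\top,\qquad B_-\leftarrow B_--\delta_-I+cv_iv_i^\top$$
keep both matrices positive definite and increase neither $\operatorname{tr}B_+^{-1}$ nor $\operatorname{tr}B_-^{-1}$.

Let $P=(B_++\delta_+I)^{-1}$ and $Q=(B_--\delta_-I)^{-1}$. The latter is positive definite because $\delta_-\operatorname{tr}B_-^{-1}<1$. By Sherman–Morrison, it suffices to find a nonzero $v_i$ and $c$ with
$$\frac{v_i^\top P^2v_i}{\operatorname{tr}(B_+^{-1}-P)}+v_i^\top Pv_i\ \le\ \frac1c\ \le\ \frac{v_i^\top Q^2v_i}{\operatorname{tr}(Q-B_-^{-1})}-v_i^\top Qv_i.$$
Since $B_+^{-1}-P\succeq\delta_+P^2$, the left sides sum to at most $1/\delta_++\operatorname{tr}B_+^{-1}$. With $x=\operatorname{tr}(QB_-^{-1})$, the right sides sum to
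$$1/\delta_--\operatorname{tr}B_-^{-1}+\operatorname{tr}(Q^2B_-^{-1})/x-\delta_-x.$$
The last two terms have a nonnegative sum, because Cauchy–Schwarz gives
$$\delta_-x^2\le\delta_-\operatorname{tr}(B_-^{-1})\operatorname{tr}(Q^2B_-^{-1})\le\operatorname{tr}(Q^2B_-^{-1}).$$
The claim follows from (12) by averaging.

Now put $S=I+\lambda'C^{-1}$, so that $\operatorname{tr}S^{-1}=d_{\lambda'}(C)$. Let $\zeta=t(K)^{-1/2}$ and $N=\lceil d_{\lambda'}(C)/\zeta^2\rceil$. Start from
$$B_\pm=\zeta(1\pm\zeta)S,\qquad\delta_\pm=(1\pm\zeta)/N.$$
The left side of (12) is at most $N$ and the right side is at least $N$. After $N$ steps, the accumulated sum $Y$ of rank-one terms satisfies
$$(1-\zeta)I-\zeta(1-\zeta)S\preceq Y\preceq(1+\zeta)I+\zeta(1+\zeta)S.$$
Since $I\preceq S$, it follows that $(1-\zeta)^2S\preceq Y+S-I\preceq(1+\zeta)^2S$. Conjugating by $C^{1/2}$ gives
$$(1-\zeta)^2(C+\lambda'I)\preceq\sum_iw_ib_ib_i^\top+\lambda'I\preceq(1+\zeta)^2(C+\lambda'I),\qquad|w|\le N.$$
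These inequalities also hold on the kernel of $C$. Dividing by $(1-\zeta)^2$ gives a sketch with condition number $\big(\frac{1+\zeta}{1-\zeta}\big)^2=K$. ∎

**Proof (of Lemma 9).** Let $\beta(v)$ maximize $\omega_v$. By biregularity, the quantity to be bounded is $\mathbb E_uZ_u$, where
$$Z_u=\mathbb E_{v\sim u}\sum_\alpha\omega(u,\alpha)\,\mathbf 1[\pi_{uv}(\alpha)=\beta(v)].$$
In the NO case, $\mathbb E_u\max_\alpha\Pr_{v\sim u}[\pi_{uv}(\alpha)=\beta(v)]\le e^{-c_0\ell}$. So the vertices with $\omega(u)\le e^{c_0\ell/2}$ contribute at most $e^{-c_0\ell/2}$.

For any other $u$, let $\mathcal K(\alpha,\alpha')=\Pr_{v\sim u}[\pi_{uv}(\alpha)=\pi_{uv}(\alpha')]$. This probability is a product over the $\ell$ coordinates. In one coordinate, a label collides with itself with probability $1$, with two other labels with probability $1/2$ each, and with no others. Fix $p>1$ with $2^{1-p}\le c_0/4$. Then
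$$\sum_{\alpha'}\mathcal K(\alpha,\alpha')^p=(1+2^{1-p})^\ell\le e^{c_0\ell/4}.$$
By Cauchy–Schwarz, Hölder's inequality and $\omega\le1$,
$$Z_u^2\le\sum_{\alpha,\alpha'}\omega(u,\alpha)\,\omega(u,\alpha')\,\mathcal K(\alpha,\alpha')\le\omega(u)^{2-1/p}e^{c_0\ell/(4p)}\le\omega(u)^2e^{-c_0\ell/(4p)}.$$
Therefore $\mathbb E_uZ_u\le e^{-c_0\ell/2}+2e^{-c_0\ell/(8p)}$, which is at most $\delta$ for large $\ell$. ∎
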